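\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\spe}{\operatorname{sp}_e}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ad}{\operatorname{ad}}

\title{Periodic controls are as good as feedback for the exponential
stabilization of a class of conservative bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

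\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot z=Az+v(t)Bz$ in an infinite-dimensional Hilbert
space, where $A$ is skew-adjoint with compact resolvent and $B$ is bounded and
self-adjoint, with no sign condition. We assume that the time averages of $B$
along the free motion commute modulo compact operators, and that their
commutators have no nonzero finite-dimensional invariant subspace in common
with the free motion. We prove that every state can be driven to zero
exponentially by some bounded control if and only if a signed observability
inequality holds on a subspace of finite codimension. In that case a single
periodic control of arbitrarily small amplitude stabilizes all states. Under an
amplitude constraint, periodic controls and feedback controls have the same
optimal decay rate, which we compute. Applications are given to wave and beam
equations with sign-changing damping, including a string that no constant
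control stabilizes.
\end{abstract}

\section{Introduction}

This paper is concerned with the bilinear system
\begin{equation}\label{SS}
\frac{dz(t)}{dt}=Az(t)+v(t)Bz(t),\qquad z(0)=z_0,
\end{equation}
in a real, separable, infinite-dimensional Hilbert space $H$. Throughout, $A$
is skew-adjoint with compact resolvent, $S(t)$ is the group of isometries that
it generates, $B$ is bounded and self-adjoint, and the control $v(t)$ is a real
number. No sign is imposed on $B$. The model case is the wave equation
$y_{tt}=\Delta y+v(t)a(x)y_t$ with a profile $a$ that changes sign. There, every
nonzero value of the control removes energy in one region and supplies energy
in another.

Two ways of stabilizing (\ref{SS}) have been studied. The first one measures
the state. It goes back to the quadratic feedback $v=-\langle Bz,z\rangle$ of
Ball and Slemrod \cite{BS}. Under the assumption
\begin{equation}\label{coer}
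\int_0^T|\langle BS(t)y,S(t)y\rangle|\,dt\ge\delta\|y\|^2,\qquad\forall y\in H,
\end{equation}
for some $T,\delta>0$, this feedback gives polynomial decay \cite{Ber}, and the
bounded feedback $v=-\rho\langle Bz,z\rangle/\|z\|^2$ gives exponential decay
for small $\rho>0$ \cite{O10}. A recent account is \cite{O26}.

The second way uses no measurement. Following work of Liu, Liu and Rao
\cite{LLR}, Ouzahra \cite{O17} showed that small negative constant controls are
exponentially stabilizing when
\begin{equation}\label{signed}
\int_0^T\langle BS(t)y,S(t)y\rangle\,dt\ge\delta\|y\|^2
\end{equation}
for all $y\in H$. See \cite{AEO} for unbounded control operators, and
\cite{CFNS,FZ} for the string with indefinite damping. If $B\ge0$, then
(\ref{signed}) is also necessary for stabilization by a constant control
\cite{Har,LLR}. For general $B$, the necessary condition found in \cite{O17} is
$\int_0^T\|BS(t)y\|\,dt\ge\delta\|y\|$. It concerns constant controls only, and
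it is not sufficient.

Two questions remain. Which systems (\ref{SS}) can be exponentially stabilized
at all? And what is lost by not measuring the state? In finite dimension the
loss can be total. If $A$ generates the rotations of $\R^2$ and
$B=\operatorname{diag}(1,-1)$, then (\ref{coer}) holds, but every control that
does not depend on the state preserves area. Such trace obstructions govern
vibrational stabilization \cite{Mee,CDI}.

We answer both questions for a class of distributed systems. Set
\[
B(t)=S(-t)BS(t),\qquad B_u=\int_\R u(t)B(t)\,dt\quad(u\in L^1(\R)),\qquad
G_T=\int_0^TB(t)\,dt,
\]
where the integrals are strong integrals. Our assumptions are the following.
\begin{itemize}
\item[(H1)] The commutator $[B_u,B_w]$ is compact for all $u,w\in L^1(\R)$.
\item[(H2)] No nonzero finite-dimensional subspace of $H$ is invariant under
all the operators $S(t)$ and $[B,B(t)]$, $t\in\R$.
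\end{itemize}
Neither is a positivity or an observability assumption. We check both for the
wave equation with any continuous nonconstant profile $a$, in any smooth
bounded domain without boundary contacts of infinite order. Under (H1) and
(H2), Theorem~\ref{main} states that the following properties are equivalent.
\begin{itemize}
\item[(i)] Each initial state is driven to zero exponentially by some bounded
control, which may depend on that state in any way.
\item[(ii)] For some $T,\delta>0$, either $B$ or $-B$ satisfies (\ref{signed})
for all $y$ in a closed subspace of finite codimension.
\item[(iii)] For each $\rho>0$, one periodic control with $|v|\le\rho$
stabilizes (\ref{SS}) uniformly and exponentially.
\end{itemize}
Moreover, under the constraint $|v|\le\rho$ the supremum of the decay rates is
$\kappa\rho$, whether or not the state is measured. Here $\kappa$ is the
distance from $0$ to the limit, as $T\to\infty$, of the convex hull of the
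essential spectrum of $G_T/T$.

Condition (ii) allows any finite number of modes on which $B$ has the wrong
sign. The periodic control moves these modes to high frequencies, where they
are damped. For instance, no constant control stabilizes the string
$y_{tt}=y_{xx}+v(t)(1+4\cos2x)y_t$ on $(0,\pi)$ with fixed ends, while periodic
controls with $|v|\le\rho$ reach every rate below $\rho/2$.

The closest earlier use of a time-dependent gain that we know is due to Ghisi,
Gobbino and Haraux \cite{GGH}. They obtain arbitrarily fast decay with a
pulsating damping which is uniform in space, so that the modes are uncoupled.
Nonnegative dampings depending on space and time are studied in
\cite{LLTT,Kle}. All these equations are dissipative.

Several ideas in the proofs come from other fields. Lowering a Lyapunov
exponent by sending an expanding direction into a contracting subspace is an
idea of Ma\~n\'e, developed by Bochi and Viana \cite{BV}. We use it in the form
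given by Bochi and Morris \cite{BM} for products of matrices.
Lemma~\ref{approx} is the usual Lie saturation with a recurrent drift
\cite{Jur,BB}. The topological passage from approximate controllability to
exact controllability of a projection follows Agrachev and Sarychev \cite{AS}.
Lemma~\ref{rot} is related to the theory of Lie algebras of compact operators
\cite{dlH,Woj}, and we prove it directly.

Section II constructs the periodic controls. Section III bounds what any
control can achieve and proves the equivalence. Section IV treats wave and beam
equations.

\section{Sufficient conditions for exponential stabilization}

A control is a function $v\in L^\infty(0,\infty)$. We write
$z(t)=\Phi_v(t)z_0$ for the mild solution of (\ref{SS}). The operator
$U(t)=S(-t)\Phi_v(t)$ satisfies
\begin{equation}\label{inter}
U(t)=I+\int_0^tv(s)B(s)U(s)\,ds .
\end{equation}

\begin{df}
The system (\ref{SS}) is \emph{exponentially stabilizable with bounded
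controls} if for each $z_0\in H$ there are a control $v$ and constants
$M,\sigma>0$, all depending on $z_0$, such that
\begin{equation}\label{exp}
\|z(t)\|\le Me^{-\sigma t}\|z_0\|,\qquad\forall t\ge0.
\end{equation}
A control $v$ \emph{uniformly stabilizes} (\ref{SS}) \emph{with rate}
$\sigma>0$ if (\ref{exp}) holds for all $z_0$, with this same $v$ and a single
constant $M$.
\end{df}

The first property is (i). It holds whenever there is an exponentially
stabilizing feedback law that stays bounded along each trajectory.

Spectral notions refer to the complexification of $H$. We denote by $r$, $r_e$
and $\spe$ the spectral radius, the essential spectral radius and the essential
spectrum. For operators, weak and strong convergence refer to the weak and
strong operator topologies. In this section $\rho>0$ is fixed, and
\[
\mathcal R=\{\Phi_v(T):\ T>0,\ v\text{ piecewise constant on }[0,T],\
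|v|\le\rho\}.
\]
Concatenation of controls makes $\mathcal R$ a semigroup.

Let $\fg$ be the smallest real Lie algebra of bounded operators which contains
all the $B(t)$ and is closed under weak limits of sequences. It contains all
the $B_u$. By minimality, it is stable under adjoints and under conjugation by
$S(t)$. Let $\ff$ be the ideal of compact elements of $\fg$, and let $\fk$ be
the Lie algebra of skew-adjoint elements of $\ff$. In place of (H1) and (H2),
this section uses only the following assumption, which we shall deduce from
them in Section III.
\begin{itemize}
\item[(H0)] No nonzero finite-dimensional subspace of $H$ is invariant under
$\fk$.
\end{itemize}

We use the classical structure theorem for algebras of compact operators. See
\cite[Section 1.4]{Arv} for complex scalars; over $\R$, Frobenius' theorem
gives three possible division algebras in place of one.
\begin{itemize}
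\item[(F)] Let $\mathcal B$ be a norm-closed real algebra of compact operators
on $H$, stable under adjoints, with trivial common kernel. Then $H$ is an
orthogonal sum of subspaces $H_\alpha$, and each $H_\alpha$ is a finite sum of
copies of a Hilbert space $V_\alpha$ over
$\mathbb K_\alpha\in\{\R,\mathbb C,\mathbb H\}$. The algebra $\mathcal B$ is the
$c_0$-sum of the simple algebras of all compact $\mathbb K_\alpha$-linear
operators on $V_\alpha$, acting in the same way on each copy. Its commutant is
the bounded product of matrix algebras $\mathcal C_\alpha$ of finite size over
$\mathbb K_\alpha$, acting on $H_\alpha$.
\end{itemize}

\subsection{Controllability lemmas}

\begin{lem}\label{approx}
Let $K$ be a compact metric space, $h_1,\dots,h_m\in C(K)$ and
$X_1,\dots,X_m\in\fg$. For all $x\in H$ and $\varepsilon>0$ there is a strongly
continuous map $\Psi:K\to\mathcal R$ such that
\[
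\|\Psi(s)x-e^{h_1(s)X_1}\cdots e^{h_m(s)X_m}x\|<\varepsilon,\qquad\forall s\in K.
\]
\end{lem}

\begin{proof}
Call a strongly continuous map $F:K\to\mathcal L(H)$ \emph{approximable} if,
for every compact set $C\subset H$ and every $\varepsilon>0$, there is a
strongly continuous $\Psi:K\to\mathcal R$ with
$\|\Psi(s)x-F(s)x\|<\varepsilon$ on $K\times C$. This property passes to limits
that are uniform on each set $K\times C$.

It also passes to products $F_1F_2$. First choose $\Psi_1$ within
$\varepsilon$ of $F_1$ on the compact set $F_2(K)C$. Then choose $\Psi_2$
within $\varepsilon/\sup_K\|\Psi_1\|$ of $F_2$ on $C$. The product
$\Psi_1\Psi_2$ is within $2\varepsilon$ of $F_1F_2$ on $C$.

Since $A$ has an orthonormal basis of eigenvectors, simultaneous Diophantine
approximation gives times $t_n\to+\infty$ with $S(t_n)\to I$ strongly. Hence
the constant map $S(t)$ is approximable for every $t\in\R$.

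Let $\mathfrak a$ be the set of bounded operators $X$ such that $e^{hX}$ is
approximable for all $h\in C(K)$. It is a Lie algebra, because
\[
(e^{hX/n}e^{hY/n})^n\to e^{h(X+Y)},\qquad
(e^{hX/n}e^{Y/n}e^{-hX/n}e^{-Y/n})^{n^2}\to e^{h[X,Y]}
\]
in norm, uniformly on $K$. It is stable under conjugation by $S(t)$ and under
strong limits of sequences. It is then stable under weak limits of sequences:
as $H$ is separable, Mazur's lemma provides convex combinations that converge
strongly.

By (\ref{inter}), $S(-T)e^{T(A+hB/n)}=I+hG_T/n+O(n^{-2})$ in norm. This map is
approximable for large $n$, and its $n$-th power tends to $e^{hG_T}$. So
$G_T\in\mathfrak a$. Since $G_T/T\to B$ strongly as $T\to0$, all the $B(t)$
belong to $\mathfrak a$. Therefore $\fg\subset\mathfrak a$.
\end{proof}

The next lemma provides rotations that send every fixed vector to high
frequencies.

\begin{lem}\label{rot}
Assume (H0). There are skew-adjoint operators $Z_j\in\fg$ such that $Z_j^2=-I$
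and $Z_j\to0$ weakly. Each $Z_j$ is the strong limit of a sequence in $\fk$.
\end{lem}

\begin{proof}
Let $\mathcal B$ be the norm-closed linear span of the nonempty products of
elements of $\fk$. By (H0) its common kernel is trivial, so (F) applies. We
shall show that $\fk$ contains every skew-adjoint element of $\mathcal B$. The
set
\[
\mathcal I=\{x\in\mathcal B:\ axb-(axb)^*\in\fg\ \text{ for all }a,b\in\mathcal B\}
\]
is a closed two-sided ideal. Letting $a=b$ run through an approximate unit, we
see that its skew-adjoint elements lie in $\fk$.

Suppose that $\mathcal I\ne\mathcal B$. By (F),
$\mathcal B=\mathcal I\oplus\mathcal J$ for a nonzero closed ideal
$\mathcal J$. Then $\fk=(\fk\cap\mathcal I)\oplus\fh$, where
$\fh=\fk\cap\mathcal J$. The ideal $\mathcal I$ vanishes on
$H'=\overline{\mathcal JH}$. By (H0), $\fh$ therefore has no nonzero
finite-dimensional invariant subspace in $H'$. We construct a nonzero element
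of $\mathcal I\cap\mathcal J$, which will be a contradiction.

\emph{Step 1: $\fh$ contains an operator $Y\ne0$ of finite rank.} We have
$\fh\ne0$. Also, $\fh$ is not abelian. Otherwise, for $0\ne X\in\fh$, an
eigenspace of $X^2$ for a nonzero eigenvalue would be invariant. Take
$X,X'\in\fh$ with $[X,X']\ne0$, and let $E_\theta$ be the eigenprojection of
$X$ for the eigenvalue $i\theta$. For some $\omega\neq0$ the operator
\[
\sum_{\theta-\theta'=\omega}E_\theta X'E_{\theta'}
=\lim_{n\to\infty}\frac1n\int_0^ne^{-i\omega t}e^{tX}X'e^{-tX}\,dt
\qquad\text{(weak limit)}
\]
is nonzero. It has finite rank, because $X$ is compact and
$\max(|\theta|,|\theta'|)\ge|\omega|/2$ in each term. Its real and imaginary
parts belong to $\fg$, are skew-adjoint of finite rank, and vanish on the
orthogonal complement of $H'$. So they lie in $\fh$, and one of them is
nonzero.

\emph{Step 2: a weakly null sequence.} Since $Y$ is skew-adjoint of finite
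rank, $\ad Y$ is annihilated by a polynomial with simple roots. Hence
$\fh=\mathfrak z\oplus\fm$, where $\mathfrak z$ is the centralizer of $Y$ and
$\fm=[Y,\fh]$. The elements of $\fm$ have finite rank, and for some $c>0$ the
Hilbert--Schmidt norm satisfies $\|[Y,X]\|_2\ge c\|X\|_2$ on $\fm$.

The space $\fm$ is infinite-dimensional. Otherwise the span of $YH$ and
$\fm H$ would be a nonzero finite-dimensional subspace of $H'$. It is invariant
under $\fm$, and also under $\mathfrak z$ because
$[\mathfrak z,\fm]\subset\fm$.

Choose a sequence $(X_j)$ in $\fm$ that is orthonormal for the Hilbert--Schmidt
product. Then $\|X_j\|\le1$ and $X_j\to0$ weakly. Since
$[Y,X_j]=(X_jY)^*-X_jY$, we have $\|X_jY\|_2\ge c/2$. After extraction,
$X_j^*X_j$ has a weak limit $R$. The operators $(X_jY)^*X_jY\in\mathcal J$ are
supported on the finite-dimensional space $\ran Y$, and their traces are at
least $c^2/4$. So their limit $x=Y^*RY$ is a nonzero element of $\mathcal J$.

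\emph{Step 3: $x\in\mathcal I$.} For $a\in\mathcal B$ set
$X_j(a)=X_ja+a^*X_j$. Recall that $\|aX_jb\|\to0$ whenever $a$ and $b$ are
compact. For $Y'\in\fk$ this gives
\[
X_j(Y')=[X_j,Y'],\qquad \|X_j(aY')-[X_j(a),Y']\|\to0 .
\]
By induction, linearity and density, the distance from $X_j(a)$ to $\fk$ tends
to $0$ for every $a\in\mathcal B$. Next,
\[
X_j(a)X_j(b)=X_j(aX_jb)+(a^*X_jb^*)X_j+X_jab^*X_j-a^*X_j^*X_jb .
\]
On the right, the parentheses indicate ordinary products. The first two terms
tend to $0$ in norm, the third tends to $0$ strongly, and the last tends to
$-a^*Rb$. So $[X_j(a),X_j(b)]$ converges strongly to $b^*Ra-a^*Rb$, and this
operator belongs to $\fg$. Replacing $(a,b)$ by $(Yb,Ya^*)$, we obtain
$axb-(axb)^*\in\fg$. Thus $x\in\mathcal I$, and this contradiction proves that
$\mathcal I=\mathcal B$.

\emph{Step 4: the rotations.} By (H0), each $V_\alpha$ in (F) is
infinite-dimensional. Let $(f_n)_{n\ge0}$ be an orthonormal basis of $V_\alpha$
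over $\mathbb K_\alpha$. On each copy of $V_\alpha$ define $Z_j$ as the
$\mathbb K_\alpha$-linear map with
\[
Z_jf_n=f_{n+j},\qquad Z_jf_{n+j}=-f_n\qquad\text{when }\lfloor n/j\rfloor
\text{ is even}.
\]
Then $Z_j$ is skew-adjoint, $Z_j^2=-I$, and $Z_j\to0$ weakly. Keeping finitely
many $\alpha$ and finitely many pairs $(n,n+j)$ gives skew-adjoint elements of
$\mathcal B$, hence of $\fk$, that converge strongly to $Z_j$.
\end{proof}

Lemma~\ref{approx} gives no bound on the norm of $\Psi$, so an approximate
transfer to high frequencies would not be enough for stabilization. We need the
following exact statement.

\begin{lem}\label{exact}
Assume (H0). Let $P\in\mathcal R$, and let $\Pi\ne0$ be a real Riesz projection
of $P$ of finite rank. Then there is $\Psi\in\mathcal R$ such that
$\operatorname{rank}(\Pi\Psi\Pi)<\operatorname{rank}\Pi$.
\end{lem}

\begin{proof}
\emph{Step 1: removing symmetries.} Apply (F) to the closed algebra generated
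by $\ff$, and let $Q_\alpha$ be the orthogonal projection onto $H_\alpha$. These
are the minimal central projections of the commutant of $\ff$. For $X\in\fg$,
the Jacobi identity shows that $\ad X$ maps this commutant into itself. A
derivation vanishes on central projections, so $X$ commutes with each
$Q_\alpha$. Conjugation by $S(t)$ permutes the $Q_\alpha$, and by continuity in
$t$ it fixes them. Thus the $Q_\alpha$ commute with $P$ and with $\Pi$. We can
therefore choose $\alpha$ and a vector $\xi\ne0$ in $H_\alpha\cap\ran\Pi$.

We now restrict $S(t)$ and the elements of $\fg$ to $H_\alpha$, and write
$\mathcal C=\mathcal C_\alpha$. Every derivation of this matrix algebra equals
$\ad C$ for a unique $C$ in the span $[\mathcal C,\mathcal C]$ of the
commutators. Hence each $X\in\fg$ splits uniquely as $X=X^0+C_X$, where
$C_X\in[\mathcal C,\mathcal C]$ and $X^0$ commutes with $\mathcal C$. The map
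$X\mapsto X^0$ preserves brackets and weak limits of sequences. In the same
way, there is a unique $C_A\in[\mathcal C,\mathcal C]$ such that
$S(t)CS(-t)=e^{tC_A}Ce^{-tC_A}$ for all $C\in\mathcal C$ and $t\in\R$. In
particular $S(t)$ commutes with $C_A$. By uniqueness, $C_A$ is skew-adjoint and
$C_B$ is self-adjoint.

The operator $A^0=A-C_A$ is skew-adjoint with compact resolvent. Its group
$S^0(t)=e^{-tC_A}S(t)$ commutes with $\mathcal C$, and
$B(t)^0=S^0(-t)B^0S^0(t)$. Denote by $\fg^0$ and $\Phi_v^0$ the objects
associated with the pair $(A^0,B^0)$. By minimality of $\fg$, we have
$X^0\in\fg^0$ for all $X\in\fg$. In particular,
\begin{equation}\label{g0}
X\in\fg^0\quad\text{whenever }X\in\fg\text{ commutes with }\mathcal C .
\end{equation}
For $\lambda\in\R$ we have
$e^{t(A+\lambda B)}=e^{t(C_A+\lambda C_B)}e^{t(A^0+\lambda B^0)}$. So, for
piecewise constant $v$, the operator $\Phi^0_v(T)$ commutes with $\mathcal C$,
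and $\Phi_v(T)=\Theta\,\Phi_v^0(T)$ for some $\Theta\in\mathcal C$.

Let $Q$ be the orthogonal projection onto the finite-dimensional space spanned
by $\mathcal CQ_\alpha\ran\Pi^*$. It suffices to find $T$ and a piecewise
constant $v$ with $|v|\le\rho$ such that
\begin{equation}\label{zero}
Q\Phi_v^0(T)\xi=0 .
\end{equation}
Indeed, $\Theta^*\in\mathcal C$, so (\ref{zero}) makes $\Phi_v(T)\xi$ orthogonal
to $\ran\Pi^*$. This means that $\Pi\Phi_v(T)\xi=0$.

\emph{Step 2: solving (\ref{zero}).} Let $V$ be the closed span of the vectors
$a\xi$, where $a$ is a product, possibly empty, of elements of $\ff$. Since
$\ff$ is stable under adjoints, the orthogonal projection onto $V$ belongs to
$\mathcal C$. Therefore $Q\Phi_v^0(T)\xi\in QV$ for all $v$ and $T$. If $QV=0$
there is nothing to prove. Otherwise choose products $a_1,\dots,a_d$ such that
\[
\Xi s=\sum_{i=1}^ds_iQa_i\xi
\]
defines an isomorphism $\Xi:\R^d\to QV$.

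Let $Z_j$ be given by Lemma~\ref{rot}. If $a_i=Y_1\cdots Y_m$, set
$X_{ij}=[Y_1,[Y_2,\dots,[Y_m,Z_j]\dots]]$, with $X_{ij}=Z_j$ if $m=0$. These
operators are bounded uniformly in $j$. By (\ref{g0}), they belong to $\fg^0$,
and so does $Z_j$. We have $Z_j^2\xi=-\xi$, and $YZ_j\xi\to0$ for every compact
$Y$. Induction on $m$ gives
\[
X_{ij}Z_j\xi\to-a_i\xi\qquad(j\to\infty).
\]
Put $F_j(s)=e^{s_1X_{1j}}\cdots e^{s_dX_{dj}}e^{(\pi/2)Z_j}$. Since
$e^{(\pi/2)Z_j}=Z_j$ and $QZ_j\xi\to0$, Taylor's formula yields
\[
\|QF_j(s)\xi+\Xi s\|\le c|s|^2+\varepsilon_j,\qquad|s|\le1,
\]
where $c$ does not depend on $j$ and $\varepsilon_j\to0$.

Fix $\eta\in(0,1)$ with $c\eta\|\Xi^{-1}\|<1/3$, and then $j$ with
$\varepsilon_j\|\Xi^{-1}\|<\eta/3$. Apply Lemma~\ref{approx} to $(A^0,B^0)$ on
the ball $K=\{|s|\le\eta\}$. It gives a strongly continuous family $\Psi^0(s)$
of operators of the form $\Phi_v^0(T)$ such that
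$\|\Xi^{-1}\|\,\|\Psi^0(s)\xi-F_j(s)\xi\|<\eta/3$. The continuous map
\[
s\mapsto s+\Xi^{-1}Q\Psi^0(s)\xi
\]
sends $K$ into itself. By Brouwer's theorem it has a fixed point, and this
gives (\ref{zero}).
\end{proof}

\subsection{Stabilization by periodic controls}

The following theorem shows that isolated unstable Floquet multipliers can
always be removed.

\begin{thm}\label{reduction}
Assume (H0), and let $\sigma>0$. Suppose that
$r_e(\Phi_{v_0}(T_0))<e^{-\sigma T_0}$ for some $T_0>0$ and some piecewise
constant $v_0$ with $|v_0|\le\rho$. Then there is a periodic, piecewise
constant control $v$ with $|v|\le\rho$ that uniformly stabilizes (\ref{SS})
with rate $\sigma$.
\end{thm}

\begin{proof}
We regard each $P=\Phi_v(T)\in\mathcal R$ as given together with its duration
$T$. List the moduli of the eigenvalues of $P$ that exceed $r_e(P)$, in
nonincreasing order and with algebraic multiplicities. If the list is finite,
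complete it by repeating $r_e(P)$. Write the resulting sequence as
$e^{T\ell_1}\ge e^{T\ell_2}\ge\cdots$. Then $e^{T\ell_k}\to r_e(P)$, and
$\ell_k\ge-\rho\|B\|$ because $\|P^{-1}\|\le e^{\rho\|B\|T}$. The exterior
powers of $P$ satisfy
\begin{equation}\label{wedge}
L_k(P):=\ell_1+\dots+\ell_k=\frac1T\log r(\Lambda^kP).
\end{equation}
To see this, split off finitely many eigenvalues and use Gelfand's formula with
the bounds $\|X\|_e^j\le\|\Lambda^jX\|\le\|X\|^j$, where $\|\cdot\|_e$ is the
essential norm.

By assumption, there are $\varepsilon>0$ and an integer $N$ for which the class
\[
\mathcal P=\{P\in\mathcal R:\ L_N(P)<-N(\sigma+\varepsilon)\}
\]
contains $\Phi_{v_0}(T_0)$. The function $J=L_1+\dots+L_N$ is bounded below.
Choose $P=\Phi_v(T)\in\mathcal P$ with
\begin{equation}\label{near}
J(P)<\inf_{\mathcal P}J+\frac{\varepsilon}{4N}.
\end{equation}
We claim that $\ell_1<-\sigma$ for this $P$.

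Suppose not. Since $\ell_N\le L_N(P)/N<-\sigma-\varepsilon$, there is $k<N$ with
$\ell_k-\ell_{k+1}>\varepsilon/N$. The Riesz projection $\Pi$ for the
eigenvalues of modulus at least $e^{T\ell_k}$ is real and has rank $k$. Let
$\Psi$ be given by Lemma~\ref{exact}, and set $P_n=P^n\Psi P^n\in\mathcal R$.
The duration of $P_n$ is $2nT+O(1)$. By (\ref{wedge}) and Gelfand's formula,
\begin{equation}\label{all}
\limsup_{n\to\infty}L_i(P_n)\le L_i(P),\qquad1\le i\le N.
\end{equation}

For $i=k$ there is a gain. The space $\Lambda^kH$ is the direct sum of the
spaces $\Lambda^i(\ran\Pi)\otimes\Lambda^{k-i}(\ker\Pi)$. Separating the term
$i=k$, we obtain
\[
\Lambda^kP^n=d^n\Lambda^k\Pi+R_n,\qquad|d|=e^{TL_k(P)},\qquad
\limsup_{n\to\infty}\|R_n\|^{1/n}\le|d|\,e^{-T(\ell_k-\ell_{k+1})},
\]
where $d$ is the determinant of $P$ on $\ran\Pi$. In the expansion of
$\Lambda^kP_n$, the leading term $d^{2n}\Lambda^k(\Pi\Psi\Pi)$ vanishes, because
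$\Pi\Psi\Pi$ has rank less than $k$. Each of the other three terms contains
$R_n$. Hence
\begin{equation}\label{gain}
\limsup_{n\to\infty}L_k(P_n)\le L_k(P)-\frac{\varepsilon}{2N}.
\end{equation}
By (\ref{near}), (\ref{all}) and (\ref{gain}), for large $n$ we have
$P_n\in\mathcal P$ and $J(P_n)<\inf_{\mathcal P}J$. This is absurd, and the
claim follows.

Thus $r(\Phi_v(T))<e^{-\sigma T}$, and the $T$-periodic extension of $v$ gives
(\ref{exp}).
\end{proof}

\begin{cor}\label{suff}
Under (H0), condition (ii) implies condition (iii).
\end{cor}

\begin{proof}
Changing the signs of $B$ and $v$ if necessary, we may suppose that
$\min\spe(G_T)\ge\delta$. By (\ref{inter}),
$S(-T)e^{T(A-\lambda B)}=I-\lambda G_T+O(\lambda^2)$. For small $\lambda>0$, the
essential norm of this operator is at most $1-\lambda\delta+O(\lambda^2)<1$.
Apply Theorem~\ref{reduction} with $v_0=-\lambda$.
\end{proof}

\section{Necessary and sufficient conditions}

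\subsection{Necessary conditions}

We first describe the action of a fixed control on high frequencies.

\begin{lem}\label{calkin}
Assume (H1). For every control $v$ and every $T>0$, the operator
$\Phi_v(T)-S(T)\exp(B_{v\mathbf 1_{[0,T]}})$ is compact.
\end{lem}

\begin{proof}
Divide $[0,T]$ into $n$ equal consecutive intervals $I_1,\dots,I_n$. The
propagator of (\ref{inter}) across $I_i$ is
$\exp(B_{v\mathbf 1_{I_i}})+O(n^{-2})$. Hence, in norm,
\[
S(-T)\Phi_v(T)=\exp(B_{v\mathbf 1_{I_n}})\cdots\exp(B_{v\mathbf 1_{I_1}})+O(n^{-1}).
\]
By (H1), the product differs from $\exp(B_{v\mathbf 1_{[0,T]}})$ by a compact
operator. Let $n\to\infty$.
\end{proof}

\begin{lem}\label{means}
The limits
\[
m_-=\lim_{T\to\infty}\frac1T\min\spe(G_T),\qquad
m_+=\lim_{T\to\infty}\frac1T\max\spe(G_T)
\]
exist. The first is also the supremum over $T>0$, and the second is the
infimum. For each $m\in[m_-,m_+]$ there is a weakly null sequence of unit
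vectors $w_j$ such that
\begin{equation}\label{seq}
\langle B_uw_j,w_j\rangle\to m\int_\R u(t)\,dt,\qquad\forall u\in L^1(\R).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal W\subset L^\infty(\R)$ be the set of weak-$*$ limits of the
functions $t\mapsto\langle B(t)w_j,w_j\rangle$, where $(w_j)$ is a weakly null
sequence of unit vectors. It is nonempty, bounded by $\|B\|$, and invariant
under translations. Since $H$ and $L^1(\R)$ are separable, a diagonal argument
shows that it is weak-$*$ compact.

It is also convex, by the argument used for joint essential numerical ranges
\cite{LP}. Given two sequences $(w_j)$ and $(w_j')$, replace the second by a
subsequence such that $\langle w_j,w_j'\rangle\to0$ and
$\sup_{|t|\le j}|\langle B(t)w_j,w_j'\rangle|\to0$. After normalization,
$\sqrt\theta\,w_j+\sqrt{1-\theta}\,w_j'$ produces the convex combination of the
two limits.

By Weyl's criterion, the number $\mu_T=T^{-1}\min\spe(G_T)$ is the minimum of
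$T^{-1}\int_0^Tb$ over $b\in\mathcal W$. So every constant function in
$\mathcal W$ is at least $\sup_T\mu_T$. Let $b_T$ be a minimizer. The function
$T^{-1}\int_0^Tb_T(\cdot+s)\,ds$ belongs to $\mathcal W$, takes the value
$\mu_T$ at $0$, and has Lipschitz constant at most $2\|B\|/T$. So every limit
point of $\mu_T$ as $T\to\infty$ is a constant in $\mathcal W$. It follows that
$\mu_T\to\sup_T\mu_T=m_-$ and that $m_-\in\mathcal W$. The same argument
applies to $m_+$, and convexity gives $[m_-,m_+]\subset\mathcal W$.
\end{proof}

We set
\begin{equation}\label{kappa}
\kappa=\operatorname{dist}(0,[m_-,m_+])=\max(0,m_-,-m_+).
\end{equation}
A bounded self-adjoint operator is coercive on some closed subspace of finite
codimension if and only if its essential spectrum lies in $(0,\infty)$.
Therefore \emph{condition (ii) holds if and only if $\kappa>0$}.

A feedback can oscillate in resonance with the state, however high its
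frequency is. So Lemma~\ref{calkin} does not by itself limit the performance of
feedback. We obtain a limit by spreading the state over many distant
frequencies.

\begin{thm}\label{nec}
Assume (H1). There is a dense $G_\delta$ subset of $H$ such that, for every
$z_0$ in this set and every control $v$,
\begin{equation}\label{lower}
\limsup_{t\to\infty}\frac1t\log\|\Phi_v(t)z_0\|\ge-\kappa\|v\|_{L^\infty}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1.} Fix $\rho,T,\eta>0$ and $x\in H$. Put $c=e^{-2\kappa\rho T}$ and
$\mathcal V=\{v\in L^\infty(0,T):|v|\le\rho\}$, and write $\Phi_v=\Phi_v(T)$.
We construct $z_0$ such that
\begin{equation}\label{bad}
\|z_0-x\|\le2\eta,\qquad\|\Phi_vz_0\|^2\ge c\eta^2/4\quad\text{for all }v\in\mathcal V.
\end{equation}
With the weak-$*$ topology, $\mathcal V$ is a compact metric space. By
\cite[Theorem 3.6]{BMS}, weak convergence of the controls in $L^1(0,T)$ implies
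strong convergence of the solutions with a given initial state. Thus
$v\mapsto\Phi_v$ is strongly continuous on $\mathcal V$. So is
$v\mapsto\Phi_v^*$, which is the evolution operator of the pair $(-A,B)$ with
the control $v(T-\cdot)$. Hence $\{\Phi_v^*\Phi_vy:v\in\mathcal V\}$ is compact
for each $y\in H$.

Let $m$ be the point of $[m_-,m_+]$ closest to $0$, and let $(w_j)_{j\ge1}$
satisfy (\ref{seq}). Put $w_0=x/\eta$. By the compactness just proved, we may
pass to a subsequence such that
\begin{equation}\label{cross}
|\langle w_i,w_j\rangle|+\sup_{v\in\mathcal V}|\langle\Phi_vw_i,\Phi_vw_j\rangle|
\le c\,4^{-j-1},\qquad0\le i<j.
\end{equation}
For fixed $v\in\mathcal V$, Lemma~\ref{calkin} and Jensen's inequality for
spectral measures give
\[
\liminf_j\|\Phi_vw_j\|^2
=\liminf_j\langle\exp(2B_{v\mathbf 1_{[0,T]}})w_j,w_j\rangle
\ge\exp\Big(2m\int_0^Tv\Big)\ge c .
\]
The continuous functions $f_j(v)=\min(c,\|\Phi_vw_j\|^2)$ therefore converge to
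$c$ pointwise and boundedly, hence weakly in $C(\mathcal V)$. By Mazur's lemma,
some finite convex combination satisfies $\sum_{j\ge1}\theta_jf_j\ge c/2$ on
$\mathcal V$. Set
\[
z_0=\eta\Big(w_0+\sum_{j\ge1}\sqrt{\theta_j}\,w_j\Big).
\]
By (\ref{cross}), the cross terms in $\|z_0-x\|^2$ and in $\|\Phi_vz_0\|^2$ have
total size at most $2c\eta^2\sum_jj4^{-j-1}<c\eta^2/4$. This proves
(\ref{bad}).

\emph{Step 2.} For positive rationals $\rho,\sigma,M$ with $\sigma>\kappa\rho$,
consider the set
\[
F_{\rho,\sigma,M}=\Big\{z_0:\ \inf_{|v|\le\rho}\|\Phi_v(T)z_0\|\le Me^{-\sigma T}
\ \text{ for all }T>0\Big\}.
\]
It is closed, since the infimum is a Lipschitz function of $z_0$. By
(\ref{bad}) with $T$ large, it contains no ball. If (\ref{lower}) fails for
some control, then $z_0$ lies in one of these countably many sets. Baire's
theorem completes the proof.
\end{proof}

\subsection{The characterization}

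\begin{thm}\label{main}
Let $A$ be skew-adjoint with compact resolvent, let $B$ be bounded and
self-adjoint, and assume (H1) and (H2). The following are equivalent.
\begin{itemize}
\item[(i)] The system (\ref{SS}) is exponentially stabilizable with bounded
controls.
\item[(ii)] For some $T,\delta>0$, either $B$ or $-B$ satisfies (\ref{signed})
on a closed subspace of finite codimension.
\item[(iii)] For every $\rho>0$, some periodic, piecewise constant control with
$|v|\le\rho$ uniformly stabilizes (\ref{SS}).
\end{itemize}
More precisely, let $\kappa$ be given by (\ref{kappa}) and let $\rho>0$. Every
rate $\sigma\in(0,\kappa\rho)$ is achieved by a control as in (iii). For $z_0$
in a dense $G_\delta$ set, no control with $|v|\le\rho$ achieves (\ref{exp})
with $\sigma>\kappa\rho$.
\end{thm}

\begin{proof}
We first check (H0). Suppose that a finite-dimensional subspace $W\ne0$ is
invariant under $\fk$. The orthogonal projection $Q$ onto $W$ commutes with
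$\fk$, and so does $S(-t)QS(t)$. The averages of these operators over
$t\in[0,n]$ converge weakly to $\overline Q=\sum_\theta E_\theta QE_\theta$,
where the $E_\theta$ are the eigenprojections of $A$. The operator
$\overline Q$ is nonnegative, has trace $\dim W$, and commutes with $\fk$ and
with $S(t)$. An eigenspace of $\overline Q$ for a nonzero eigenvalue is
finite-dimensional and invariant under $S(t)$. It is also invariant under the
commutators $[B_u,B_w]$, which belong to $\fk$ by (H1). Letting $u$ and $w$ tend
to Dirac masses, we find that it is invariant under $[B,B(t)]$. This
contradicts (H2).

Corollary~\ref{suff} now gives (ii)$\Rightarrow$(iii), and
(iii)$\Rightarrow$(i) is clear. If (ii) fails, then $\kappa=0$, and
Theorem~\ref{nec} shows that (i) fails. The same theorem gives the last
assertion.

Finally, let $0<\sigma<\kappa\rho$. After a change of sign we may assume that
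$\kappa=m_-$. Choose $T$ with $\rho\min\spe(G_T)>\sigma T$. By
Lemma~\ref{calkin},
\[
r_e(e^{T(A-\rho B)})\le\|e^{-\rho G_T}\|_e<e^{-\sigma T},
\]
and Theorem~\ref{reduction} applies with $v_0=-\rho$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item By \cite{O10}, the inequality (\ref{coer}) implies (i). So, under (H1)
and (H2), every system stabilized by the feedback laws based on (\ref{coer})
can also be stabilized without any measurement.
\item Assumption (H2) cannot be omitted. Let $H=H_1\oplus H_2$ be an orthogonal
splitting invariant under $S(t)$, with $0<\dim H_1<\infty$, and let
$B=(-I)\oplus I$. Then (H1) and (ii) hold, but $\|z_1(t)\|\,\|z_2(t)\|$ is
constant for every control.
\item The periodic control can be chosen of class $C^\infty$. Indeed,
$\Phi_v(T)$ is norm continuous with respect to $v\in L^1(0,T)$, and the
spectral radius is upper semicontinuous. For the same reason, the control stays
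stabilizing under small bounded perturbations of $A$ and $B$, which need not
preserve any of our assumptions.
\item The construction uses controls of both signs. It gives no estimate of the
period or of the constant $M$.
\end{enumerate}
\end{rem}

\section{Applications}

Consider the equation $y_{tt}+A_1y=v(t)Dy_t$ in a real Hilbert space $X$. Here
$A_1$ is positive and self-adjoint with compact inverse, and $D$ is bounded and
self-adjoint. This is the system (\ref{SS}) in
$H=\mathcal D(A_1^{1/2})\times X$, with
\[
A(y,p)=(p,-A_1y),\qquad B(y,p)=(0,Dp).
\]

\begin{lem}\label{second}
If no eigenvector of $D^2$ is a finite linear combination of eigenvectors of
$A_1$, then (H2) holds.
\end{lem}

\begin{proof}
Let $W\neq0$ be finite-dimensional and invariant under all $S(t)$ and
$[B,B(t)]$. The reflection $\Sigma(y,p)=(y,-p)$ satisfies
$\Sigma S(t)\Sigma=S(-t)$ and $\Sigma B\Sigma=B$. Replacing $W$ by
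$W+\Sigma W$, we may assume that $W=W_1\times W_2$. Since
$W\subset\mathcal D(A)$ and $AW\subset W$, we have $W_2\subset W_1$ and
$A_1W_1\subset W_2$. Therefore $W_2=W_1=A_1W_1$, and this space is spanned by
eigenvectors of $A_1$.

Let $w=(y,0)$ with $y\in W_1$. Since $Bw=0$,
\[
\frac1t[B,B(t)]w=BS(-t)B\,\frac{S(t)w-w}{t}\ \longrightarrow\ B^2Aw=(0,-D^2A_1y)
\qquad(t\to0).
\]
So $D^2W_1\subset W_1$, and $D^2$ has an eigenvector in $W_1$. This contradicts
the assumption.
\end{proof}

\begin{ex}[Wave equation]
Let $\Omega\subset\R^n$ be bounded, open and connected. We assume that its
boundary is of class $C^\infty$ and has no contact of infinite order with its
tangent lines. Let $a\in C(\overline\Omega)$ be real and nonconstant, and
consider
\begin{equation}\label{wave}
y_{tt}=\Delta y+v(t)a(x)y_t\ \text{ in }\Omega\times(0,\infty),\qquad
y=0\ \text{ on }\partial\Omega\times(0,\infty),
\end{equation}
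in $H=H_0^1(\Omega)\times L^2(\Omega)$. Let $\Gamma$ be the compact space of
generalized bicharacteristics, normalized and parametrized by time (see
\cite{LLTT} for the definitions). For $\gamma\in\Gamma$, we write
$\gamma(t)\in\overline\Omega$ for the position of the corresponding ray of
geometric optics.
\end{ex}

\begin{thm}\label{thmwave}
Under these assumptions, (\ref{wave}) is exponentially stabilizable with
bounded controls if and only if there is $T>0$ such that the integrals
$\int_0^Ta(\gamma(t))\,dt$, $\gamma\in\Gamma$, are all positive or all
negative. In that case it is uniformly stabilized by periodic controls of
arbitrarily small amplitude. The assertions of Theorem~\ref{main} on the rates
hold with
\begin{equation}\label{rays}
m_-=\lim_{T\to\infty}\min_{\gamma\in\Gamma}\frac1{2T}\int_0^Ta(\gamma(t))\,dt,\qquad
m_+=\lim_{T\to\infty}\max_{\gamma\in\Gamma}\frac1{2T}\int_0^Ta(\gamma(t))\,dt .
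\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: assumption (H2).} A nonzero finite combination $\phi$ of
Dirichlet eigenfunctions is analytic in $\Omega$. If $a^2\phi=c\phi$, then
$a^2=c$ on a dense set. By continuity and connectedness $a$ is constant, which
is excluded. So Lemma~\ref{second} applies.

\emph{Step 2: formula (\ref{rays}).} We use the propagation theorem for
microlocal defect measures \cite{Leb,BG}. Let $z_j\to0$ weakly in the
complexification of $H$, and write $S(t)z_j=(y_j,\partial_ty_j)$. After
extraction, $(y_j)$ has a microlocal defect measure, which is invariant under
the generalized bicharacteristic flow. It is thus the product of $dt$ and a
finite positive measure $\nu$ on $\Gamma$. With a suitable normalization,
\begin{equation}\label{defect}
\iint f|\partial_ty_j|^2\,dx\,dt\to\frac12\int_\Gamma\int_\R f(t,\gamma(t))\,dt\,d\nu(\gamma),
\qquad\forall f\in C_c(\R\times\overline\Omega),
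\end{equation}
and $\nu(\Gamma)=\lim\|z_j\|^2$. If the data concentrate microlocally at one
interior point of phase space, then $\nu$ is the Dirac mass at the
bicharacteristic issued from that point. These bicharacteristics are dense in
$\Gamma$. By Weyl's criterion, the extreme points of $\spe(G_T)$ are therefore
the extreme values of $\frac12\int_0^Ta(\gamma(t))\,dt$. This gives
(\ref{rays}) and identifies condition (ii).

\emph{Step 3: assumption (H1).} For real $g\in C^\infty(\overline\Omega)$, let
$M_g(y,p)=(gy,gp)$ and $M_g(t)=S(-t)M_gS(t)$. The operator $M_g-M_g^*$ is
compact. The commutator $[A,M_g]$ is bounded, so $M_g(t)$ is Lipschitz in $t$
for the operator norm. Let $u\in C_c^\infty(\R)$ and $S(t)z=(y,y_t)$.
Multiplying the equation for $\overline y$ by $ugy$ and integrating by parts,
we get
\begin{equation}\label{equi}
\int u(t)\langle M_g(t)z,z\rangle\,dt
=2\iint ug|y_t|^2\,dx\,dt+\iint u'gy\,\overline{y}_t\,dx\,dt .
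\end{equation}
The last term tends to $0$ along weakly null sequences. Write
$g_t(\gamma)=g(\gamma(t))$. From (\ref{defect}), (\ref{equi}) and
equicontinuity in $t$ we obtain
\begin{equation}\label{fixed}
\langle M_g(t)z_j,z_j\rangle\to\int_\Gamma g_t\,d\nu,\qquad\forall t\in\R.
\end{equation}

We now use the equality case of the Schwarz inequality, as in Choi's theory of
multiplicative domains \cite{Choi}. Fix $s,t$, and put $z_j^1=z_j$ and
$z_j^2=M_g(t)z_j$. The defect measure is defined by a Hermitian quadratic
expression in the sequence. So, after extraction, polarization gives a
nonnegative Hermitian matrix of measures $(\nu_{ik})_{i,k=1,2}$ on $\Gamma$, and
(\ref{fixed}) holds for the pair $(z_j^i,z_j^k)$ with $\nu_{ik}$. Applying
(\ref{fixed}) to the functions $g^2$, $g$ and $1$, we find
\[
\int g_t^2\,d\nu_{11}=\int g_t\,d\nu_{12}=\nu_{22}(\Gamma)=\lim_j\|z_j^2\|^2 .
\]
Thus $(g_t,-1)$ is a null vector of the nonnegative form
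$(F_1,F_2)\mapsto\sum_{i,k}\int F_i\overline F_k\,d\nu_{ik}$. It is then
orthogonal to $(g_s,0)$, which means that
\[
\lim_j\langle M_g(s)z_j,M_g(t)z_j\rangle=\int g_s\,d\nu_{12}=\int g_sg_t\,d\nu_{11}.
\]
This limit is real, so $\langle[M_g(t),M_g(s)]z_j,z_j\rangle\to0$. Every weakly
null sequence in the complexification has a subsequence with this property.
Hence $[M_g(t),M_g(s)]$ is compact.

If $a=g$, then (\ref{equi}) shows that $2B_u-\int u(t)M_g(t)\,dt$ is compact.
Integrating in $s$ and $t$ gives (H1) for $u,w\in C_c^\infty(\R)$. The general
case follows by approximating $u,w$ in $L^1(\R)$ and $a$ in
$C(\overline\Omega)$. Theorem~\ref{main} now applies.
\end{proof}

\begin{ex}[A string that no constant control stabilizes]
Take $\Omega=(0,\pi)$ in (\ref{wave}). Then
$m_-=m_+=\frac1{2\pi}\int_0^\pi a$. So a string with a continuous nonconstant
profile is exponentially stabilizable with bounded controls if and only if
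$\int_0^\pi a\ne0$.

Let $a(x)=1+4\cos2x$. Here $\kappa=1/2$, and periodic controls with
$|v|\le\rho$ achieve every rate below $\rho/2$. We show that no constant
control $v=-\lambda$ is exponentially stabilizing. For $\lambda\le0$,
Lemmas~\ref{calkin} and~\ref{means} give $\|\Phi_v(T)\|\ge1$ for all $T$.

Let $\lambda>0$. For $s\in\mathbb C$ set $\chi(s)=\varphi(\pi)$, where
\[
\varphi''=(s^2+\lambda sa)\varphi,\qquad\varphi(0)=0,\quad\varphi'(0)=1 .
\]
The zeros of the entire function $\chi$ are the eigenvalues of $A-\lambda B$.
We have $\chi(0)=\pi$ and
\begin{equation}\label{chi}
\chi'(0)=\lambda\int_0^\pi x(\pi-x)a(x)\,dx=\lambda\Big(\frac{\pi^3}6-2\pi\Big)<0 .
\end{equation}
As $|s|\to\infty$, the Liouville--Green approximation gives
\[
s\chi(s)=\sinh(\pi s+\lambda\pi/2)+O\big(|s|^{-1}e^{\pi|\operatorname{Re}s|}\big).
\]
Suppose that $\chi$ has no zero with $\operatorname{Re}s\ge0$. In this
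half-plane $|\sinh(\pi s+\lambda\pi/2)|\ge c\,e^{\pi\operatorname{Re}s}$ for
some $c>0$, so $h(s)=\chi(-s)/\chi(s)$ is holomorphic and bounded there. It has
modulus $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle,
$|h|\le1$. Since $h(0)=1$, we get $h'(0)=-2\chi'(0)/\pi\le0$, which contradicts
(\ref{chi}). So, for every $\lambda>0$, the operator $A-\lambda B$ has an
eigenvalue with nonnegative real part.
\end{ex}

\begin{ex}[Beam equation]
Suppose that the gaps between consecutive distinct eigenvalues of $A$ tend to
infinity. Then (H1) holds for every $B$. Indeed, let $E_\theta$ be the
eigenprojection of $A$ for $i\theta$, and let
$\overline B=\sum_\theta E_\theta BE_\theta$. We have
$E_\theta B_uE_{\theta'}=\widehat u(\theta-\theta')E_\theta BE_{\theta'}$. So
$B_u-(\int u)\overline B$ has finite rank when $\widehat u$ has compact support.
By density it is compact for all $u\in L^1(\R)$. This proves (H1), and shows
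that $m_-$ and $m_+$ are the extreme points of $\spe(\overline B)$.

Consider for instance the hinged beam
\[
y_{tt}+y_{xxxx}=v(t)a(x)y_t\ \text{ in }(0,\pi),\qquad y=y_{xx}=0\ \text{ at }x=0,\pi,
\]
with $a$ continuous and nonconstant. The eigenvalues of $A$ are $\pm ik^2$, and
(H2) follows from Lemma~\ref{second} as before. The eigenvalues of
$\overline B$ are $\frac1\pi\int_0^\pi a(x)\sin^2kx\,dx$, and they tend to
$\frac1{2\pi}\int_0^\pi a$. Hence the beam is exponentially stabilizable, by
bounded feedback or by a periodic control, if and only if $\int_0^\pi a\ne0$.
Under the constraint $|v|\le\rho$, the supremum of the rates is
$\frac{\rho}{2\pi}\big|\int_0^\pi a\big|$.
\end{ex}

\section{Conclusion}

For conservative bilinear systems satisfying (H1) and (H2), the signed
inequality (\ref{signed}), required of $B$ or $-B$ on a subspace of finite
codimension, characterizes exponential stabilizability with bounded controls.
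Measuring the state neither enlarges the class of stabilizable systems nor
improves the optimal rate. We have not estimated the period of the stabilizing
controls, and we do not know what replaces condition (ii) when (H1) fails.
Control operators that are unbounded or not self-adjoint are also outside the
scope of our proofs.

\end{document}
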